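# Constrained Likelihood for Reduced Rank and Co-integrated Vector Autoregression: Hardness and a Convex Alternative

Claude

*Autonomous unpublished manuscript*

## Abstract

Several parameterizations of the vector autoregression (VAR) enforce a prescribed configuration of unit, zero and stable roots. This paper asks whether the resulting estimates can be computed. When the dimension is part of the input, maximizing the conditional or the exact Gaussian likelihood over the stable region is NP-hard. This holds for a single series of lag order one with known co-integration space, even if a large additive error is allowed.

The obstacle is removed by conditioning on the last few observations as well as the first few. For a given differencing filter and any sufficiently long series, the log likelihood is then strictly concave on a convex cone of inverse spectra. Under an exponential prior on the cone, the corresponding posterior can be maximized and sampled in polynomial time. Its mode satisfies a finite sample risk bound for every non-explosive Gaussian model in the class. In fixed dimension, if the filtered process is stable, the mode agrees with the maximum likelihood estimator to order $1/T$, also when the co-integration space is first estimated by Johansen's method.

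## 1 Introduction

The behavior of a VAR is governed by its roots, which we take to be the eigenvalues of the companion matrix. Roots equal to one produce common trends, roots equal to zero express reduced rank, and the remaining roots are usually assumed to be stable, that is, inside the unit circle. Reduced rank regression imposes the first two features (Johansen, 1995). It does not impose the third, so a fitted model can be explosive.

The standard remedy is to reparameterize. Ansley and Kohn (1986), Roy et al. (2019) and Heaps (2023) give unconstrained coordinates for the stable region, and Heaps et al. (2026) treat sparse models. Roy and McElroy (2021) extend the approach to co-integrated and reduced rank models by factoring out an exact difference operator. The likelihood is then passed to a local optimizer or a Markov chain. Roy and McElroy report that their iteration can stall, and they restart it with random perturbations. It is natural to ask whether better coordinates would cure this, or whether the difficulty lies in the likelihood itself.

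Little is known about this question. The exact likelihood of a univariate autoregression has a unique maximum for orders one and two (Beach and MacKinnon, 1978; Minozzo and Azzalini, 1993). In control theory, stabilization by static output feedback is NP-hard, with bounded gains (Blondel and Tsitsiklis, 1997) and without bounds (Ahmadi et al., 2026; Löfberg, 2026). Those reductions encode a problem in an affine family of matrices. In the statistical problem no such family is given, and the cross-product matrices of a single series are tied together by stationarity up to end effects. A different reduction is needed.

Our positive results use the inverse autocovariances of Cleveland (1972) as coordinates. The Whittle criterion is known to be concave in them, a fact exploited by Byrnes et al. (1998) and Songsiri et al. (2010). That criterion leads to the Yule–Walker estimator, whose end effects are severe near the unit circle (Tjøstheim and Paulsen, 1983). It is also classical that a Gaussian Markov process given its boundary values has a banded precision matrix (Künsch, 1981; Levy et al., 1990). Closest to our work, Sukeda and Sei (2026) parameterize stationary VARs by the inverse autocovariances at nonzero lags together with the stationary variance. They form a conditional likelihood from permutations that fix both ends of the series. The concavity used below is an elementary consequence of these ideas. What we add is its use under root constraints, with computational and statistical guarantees that extend to the unit circle.

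The paper has two objectives:

1. To show that, in growing dimension, no efficiently computable parameterization makes the ordinary constrained likelihood tractable in the worst case, unless P = NP (Theorem 1).
2. To show that, for a given differencing filter, conditioning on both ends of the series makes constrained estimation and posterior sampling tractable (Theorems 2 and 3). The resulting estimator has a finite sample guarantee under Gaussian errors and is first order efficient in regular cases (Theorems 4 and 5).

Throughout, there are no deterministic terms, $B$ is the backshift operator, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_{op}$ is the operator norm. Proofs are in the Appendix.

## 2 Constrained VAR(1) Processes

### 2.1 Factorization

Consider an $m$-dimensional VAR(1) process $Y_t$ whose coefficient $\Phi$ has $r\ge0$ regular unit roots, all other roots being stable. Let $G=(\beta,\beta_\perp)$ be orthogonal, with the $r$ columns of $\beta_\perp$ spanning the null space of $\Phi-I$, and put $U=\beta_\perp\beta_\perp'$. By the factorization of Roy and McElroy (2021), the exactly differenced series $W_t=G'(I-UB)Y_t$ satisfies

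$$W_t=\Upsilon W_{t-1}+Z_t,\qquad \Upsilon\text{ stable, with its last } r \text{ columns zero}.\tag{1}$$

We take $Z_t$ to be i.i.d. $N(0,\Sigma)$ with $\Sigma\succ0$ unknown. Without the differencing, (1) is a reduced rank model with a given null space. For $r=0$ it is the stationary VAR(1).

### 2.2 Likelihood computation

Given $W_1,\dots,W_T$, the conditional and exact log likelihoods are, up to constants,

$$\ell_C=-\frac{T-1}{2}\log\det\Sigma-\frac12\sum_{t=2}^T\|\Sigma^{-1/2}(W_t-\Upsilon W_{t-1})\|^2,$$

$$\ell_E=\ell_C-\frac12\log\det\Gamma-\frac12W_1'\Gamma^{-1}W_1,$$

where $\Gamma=\Upsilon\Gamma\Upsilon'+\Sigma$. Without the stability constraint, $\ell_C$ is maximized by least squares.

**Theorem 1.** *Fix $r\ge0$ and $0<\kappa<1$. The input is one rational series $W_1,\dots,W_T$ of arbitrary dimension $m$, with entries of $O(\log T)$ bits, whose likelihood is bounded.*

*(a) For $\ell=\ell_C$ and for $\ell=\ell_E$, it is NP-hard to find $(\Upsilon,\Sigma)$ satisfying (1) at which $\ell$ is within $T^{1-\kappa}$ of its supremum under (1).*

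*(b) Combine $\ell_E$ with the prior (6) below, taking $\lambda=1$. Unless NP = RP, no randomized polynomial time algorithm produces a draw of $\Upsilon$, to $T$ binary places, from a law within total variation distance $1/2$ of the posterior.*

The statement concerns $(\Upsilon,\Sigma)$, so it applies in any coordinates from which these can be efficiently recovered.

The proof rests on a broken symmetry. We construct data for which least squares has one explosive direction and treats all other directions alike. The best stable fit does not simply shrink the explosive root. It spreads the correction over all directions through a triangular matrix, and so there is a whole orbit of nearly optimal fits. Two small changes to the data reduce this orbit to a torus and then place a maximum cut problem on the torus.

Multiple modes also occur in one dimension, as soon as the order exceeds those covered by the uniqueness results cited above.

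**Proposition 1.** *For every $k\ge3$ and all sufficiently large $T$, there is a nonempty open set of series of length $T$ for which the exact likelihood of the stationary univariate AR($k$) model has at least two local maxima.*

## 3 The Constrained VAR($k$)

### 3.1 Factorization

Fix a polynomial filter $\Delta(B)$ with $\Delta(0)$ nonsingular, and integers $0\le k_i\le k$. We model $W_t=\Delta(B)Y_t$ by

$$\Upsilon(B)W_t=Z_t,\qquad \Upsilon(z)=I-\sum_{j=1}^k\Upsilon_jz^j,\qquad \text{column } i \text{ of }\Upsilon_j\text{ is zero for } j>k_i.\tag{2}$$

The VAR polynomial of $Y_t$ is $\Delta(0)^{-1}\Upsilon(z)\Delta(z)$. When $\Upsilon$ is stable, its unit roots are exactly those of the filter.

The co-integrated VAR($k$) with co-integration space spanned by $\beta$ corresponds to $\Delta(z)=G'(I-Uz)$, with $k_i=k-1$ for the last $r$ coordinates and $k_i=k$ otherwise. The same lag lengths with $\Delta=G'$ give the reduced rank model. Filters that apply seasonal or repeated differences to chosen linear combinations are also allowed.

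Let $\bar{\mathfrak S}$ be the set of pairs $(\Upsilon,\Sigma)$ satisfying (2) with all roots in the closed unit disc, and let $\mathfrak S$ be the stable subset. The number of parameters is $d=m(m+1)/2+m\sum_ik_i$.

### 3.2 Parameterization

For $|z|=1$ define the inverse spectrum

$$Q(z)=\Upsilon(z)^*\Sigma^{-1}\Upsilon(z)=\sum_{|h|\le k}Q_hz^h,\qquad Q_{-h}=Q_h'.\tag{3}$$

Let $\mathcal L$ be the $d$-dimensional space of real trigonometric matrix polynomials of this form in which column $i$ of $Q_h$ vanishes for $h>k_i$. Give it the norm $\|Q\|^2=\sum_h\|Q_h\|^2$. Put

$$\mathcal C=\{Q\in\mathcal L:Q(z)\succeq0\text{ for }|z|=1\},\qquad \mathcal C_+=\{Q\in\mathcal C:\det Q\not\equiv0\}.$$

Both sets are convex. The following is the matrix Fejér–Riesz theorem, supplemented by the lag restrictions.

**Proposition 2.** *The map (3) is a bijection from $\bar{\mathfrak S}$ onto $\mathcal C_+$. It is a diffeomorphism from $\mathfrak S$ onto the interior of $\mathcal C$, which consists of the $Q$ that are positive definite on the circle.*

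Convexity of the parameter set is not enough, as Theorem 1 shows. We therefore also condition on the last $k$ observations. Let $n=T-2k$, and let $s$ range over the interior times $k<s\le T-k$. Define

$$K(Q)=[Q_{s-s'}]_{s,s'},\qquad e(Q)=\Big(\sum_{t=1}^TQ_{s-t}W_t\Big)_s,$$

with $Q_h=0$ for $|h|>k$. Both are linear in $Q$. The *bridge log likelihood* is

$$\ell_B(Q)=\tfrac12\log\det K(Q)-\tfrac12\,e(Q)'K(Q)^{-1}e(Q).\tag{4}$$

We combine it with a penalty,

$$f(Q)=\ell_B(Q)-\lambda\operatorname{tr}Q_0,\qquad\lambda>0,\tag{5}$$

which corresponds to the proper prior

$$\pi(dQ)\propto e^{-\lambda\operatorname{tr}Q_0}\,dQ\quad\text{on }\mathcal C.\tag{6}$$

Here $\operatorname{tr}Q_0=\operatorname{tr}\Sigma^{-1}+\sum_j\operatorname{tr}\Upsilon_j'\Sigma^{-1}\Upsilon_j$ is the familiar exponent of a normal–Wishart prior. We call the density proportional to $e^f$ the *bridge posterior*. From now on we assume $T>(m+2)k$.

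**Theorem 2.** *(a) For every Gaussian model in $\bar{\mathfrak S}$, (4) is, up to a constant, the log density of the interior observations given the first $k$ and the last $k$.*

*(b) For every data set, $\ell_B$ is strictly concave on $\mathcal C_+$, and $f$ has a unique maximizer $\hat Q$ in $\mathcal C_+$. The bridge posterior is log-concave, has a positive density on all stable models, and gives them probability one.*

The mode $\hat Q$ is never explosive, although it may have additional roots on the unit circle. The posterior mean of $Q$, and $\hat Q+\epsilon I$ for any $\epsilon>0$, are always stable. Log-concavity persists under any other log-concave prior on $\mathcal C$.

### 3.3 Computation and efficiency

Write $\sigma=\sum_t\|W_t\|^2$. The next result should be compared with Theorem 1(b), which uses the same prior and the same parameter set.

**Theorem 3.** *For every data set and every $0<\epsilon<1$, there are randomized algorithms that*

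*(a) return, with probability at least $1-\epsilon$, a stable $Q$ with $f(Q)\ge f(\hat Q)-\epsilon$;*

*(b) return a draw from a law within total variation distance $\epsilon$ of the bridge posterior.*

*The number of real arithmetic operations is polynomial in $m$, $k$, $T$, $1/\epsilon$ and $\log(2+\sigma/\lambda)$.*

The pair $(\Upsilon,\Sigma)$ is recovered from $Q$ by spectral factorization; see Dey et al. (2023) for the complexity of that step.

Unlike the Whittle criterion, (4) is a true likelihood. This yields a guarantee that requires no distance from the unit circle and no relation between $d$ and $T$. Let $P_Q$ be the conditional law of the interior observations given the observed end values.

**Theorem 4.** *Let the filter be nonrandom, and let the data follow any Gaussian model in $\bar{\mathfrak S}$, with inverse spectrum $Q^0$. The first $k$ values are arbitrary but independent of later errors. For $0<\alpha<1$, with probability at least $1-\alpha$,*

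$$\mathrm{KL}(P_{\hat Q}\,\|\,P_{Q^0})\le b_T:=d\log\Big(1+\frac{(k+1)\sigma}{2\lambda}\Big)+\lambda\operatorname{tr}Q^0_0+\log\frac1\alpha.\tag{7}$$

*On the same event, if $16(2k+1)b_T\le T-3k$, then*

$$\|\hat Q-Q^0\|^2\le\frac{16\Lambda^2b_T}{T-3k},\qquad \Lambda=\max_{|z|=1}\|Q^0(z)\|_{op}.\tag{8}$$

The divergence in (7) is a total over the sample. For a fixed non-explosive model $\sigma$ grows polynomially in $T$, so $b_T=O_p(d\log T)$. This is the parametric order up to a logarithm, and it remains valid when the filter leaves some unit roots in the data. The proof uses the method of mixtures (Robbins, 1970) and a volume comparison in the spirit of Cover (1991).

Finally, the additional conditioning costs nothing to first order in regular cases. Let $\tilde Q$ be the inverse spectrum of the least squares fit of (2), which is the conditional maximum likelihood estimate without the stability constraint.

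**Theorem 5.** *Fix $m$, $k$ and $\lambda$. The filter may depend on the data. Suppose that the sample autocovariances of $W_t$ at lags $0,\dots,k$ converge in probability to those of a model in $\mathfrak S$, and that the first and last $k$ values are $O_p(1)$. Then $\hat Q-\tilde Q=O_p(T^{-1})$, and the same holds for the corresponding $(\Upsilon,\Sigma)$. The bridge posterior of $\sqrt T(Q-\tilde Q)$ converges in total variation, in probability, to $N(0,\mathcal I^{-1})$, where $\mathcal I$ is the Gaussian Fisher information per observation.*

*The assumptions hold in an I(1) co-integrated VAR of known rank, with i.i.d. errors of finite variance, when the filter is built from Johansen's estimate $\hat\beta$.*

In the last case, least squares given $\hat\beta$ is Johansen's maximum likelihood estimator. One eigenvalue problem followed by one convex program therefore gives an estimator that is asymptotically equivalent to it. Using $\hat Q+T^{-1}I$, the fitted model has exactly $r$ unit roots and all other roots stable in every sample.

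## 4 Discussion

The likelihoods $\ell_C$ and $\ell_B$ differ only by the log density of the last $k$ observations given the first $k$. In regular large samples this term is negligible. In the worst case it separates a convex program from an NP-hard problem.

Theorem 1 is a worst case result in growing dimension, and it does not say that local optimization fails on typical data. Theorem 3 concerns the bridge posterior for a given filter. An unknown co-integration space is handled here only by substitution, and we have not shown that its joint posterior with the other parameters can be sampled in polynomial time. That question remains open, as does the removal of the logarithm in (7). We have made no numerical comparison with existing samplers.

## Appendix: Proofs and additional remarks

We write $\langle A,A_1\rangle=\operatorname{tr}AA_1^*$. Theorem 1 needs two lemmas. Let $u=m^{-1/2}(1,\dots,1)'$, and let $M$ be the $m\times m$ matrix with entries $1/m$ above the diagonal and zero elsewhere. The first lemma uses the Schur form, as Noferini and Poloni (2021) do for nearest stable matrices.

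**Lemma A.1.** *If all eigenvalues of a real matrix $A$ have nonpositive real part, then $\theta:=\|A-uu'\|^2-\|M-uu'\|^2\ge0$. Moreover, there is a unitary $V$ with $Vu=u$ and $\|A-V^*MV\|\le7\sqrt{m\theta}$.*

**Proof.** Write $A=V_0^*A_0V_0$ with $V_0$ unitary and $A_0$ upper triangular. Choose the phases so that $v=V_0u$ has nonnegative entries, and put $p_i=v_i^2$. Let $M_v$ be the strictly upper triangular part of $vv'$. Since $|A_{0,ii}-p_i|^2\ge|A_{0,ii}|^2+p_i^2$,

$$\begin{aligned}\|A-uu'\|^2&\ge\sum_{i>j}p_ip_j+\sum_ip_i^2+\|A_0-M_v\|^2\\&=\tfrac12\big(1+\tfrac1m\big)+\tfrac12\sum_i\big(p_i-\tfrac1m\big)^2+\|A_0-M_v\|^2.\end{aligned}$$

The first term equals $\|M-uu'\|^2$. Hence $\theta\ge0$, $\|A_0-M_v\|\le\sqrt\theta$ and $\|v-u\|\le\sqrt{2m\theta}$. Also $\|M_v-M\|\le2\|v-u\|$.

Let $V=HV_0$, where $H$ is the plane rotation taking $v$ to $u$. Then $Vu=u$ and $\|H'MH-M\|\le2\|v-u\|$. The triangle inequality completes the proof. $\square$

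Now take a graph on $N\ge2$ vertices with edge set $\mathcal E$, and put $m=2N+1$. Finding a maximum cut is NP-hard (Garey et al., 1976). For $1\le a<m$ let $\zeta_a=e^{2\pi ia/m}$ and $f_a=m^{-1/2}(\zeta_a^j)_{j=1}^m$. Summing a geometric series gives

$$Mf_a=c_a(f_a-u),\qquad c_a=\frac{\zeta_a}{m(1-\zeta_a)}=\frac{-1+i\cot(\pi a/m)}{2m}.\tag{A.1}$$

Put $J=I-uu'$ and $\Omega=J(M-M')J$. Then $\Omega u=0$ and $\Omega f_a=im^{-1}\cot(\pi a/m)f_a$. The eigenvalues belonging to distinct $f_a$ are at least $\pi/m^2$ apart, and $|c_a|\ge1/(2m)$.

Let $\delta=m^{-\gamma}$, where $\gamma$ is a large absolute integer. For $a\le N$ put $g_a=\operatorname{Re}(f_a/c_a)$, and define

$$E=\sum_{\{a,b\}\in\mathcal E}(g_a-g_b)(g_a-g_b)',\qquad P=I-\delta^2E,\qquad X=uu'-\delta^2I+\delta\Omega.$$

The objective $F(A)=\operatorname{tr}APA'-2\langle A,X\rangle$ expands as

$$F(A)=\|A-uu'\|^2-1-2\delta\langle A,\Omega\rangle+2\delta^2\operatorname{tr}A-\delta^2\operatorname{tr}AEA'.\tag{A.2}$$

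We write $O^*(x)$ for a quantity bounded by $m^Cx$, with $C$ absolute and independent of $\gamma$. For large $\gamma$ we have $I/2\preceq P\preceq I$ and $\|X\|\le2$.

**Lemma A.2.** *Let $\mathcal A$ be a set of real matrices whose eigenvalues have nonpositive real part. Suppose that it contains $M$ and is invariant under orthogonal similarity. From any $A\in\mathcal A$ with $F(A)\le\inf_{\mathcal A}F+\delta^3$, a maximum cut can be computed in polynomial time.*

**Proof.** Comparison with $F(M)$ shows first that $\|A\|=O(1)$, and then, by (A.2), that

$$\theta+2\delta\langle M-A,\Omega\rangle\le O^*(\delta^2),\tag{A.3}$$

with $\theta\ge0$ as in Lemma A.1. Thus $\theta=O^*(\delta)$, and $A=V^*MV+O^*(\delta^{1/2})$ with $Vu=u$.

The matrix $V$ commutes with $J$, and $\Omega=J\Omega J$ is skew. Therefore

$$\operatorname{Re}\langle V^*MV,\Omega\rangle=\tfrac12\operatorname{Re}\langle V^*\Omega V,\Omega\rangle=\langle M,\Omega\rangle-\tfrac14\|\Omega V-V\Omega\|^2.$$

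Since $\theta\ge0$, (A.3) gives $\|\Omega V-V\Omega\|=O^*(\delta^{1/4})$. By the separation of the eigenvalues of $\Omega$, we get $Vf_a=d_af_a+O^*(\delta^{1/4})$ with $|d_a|=1$. Then (A.1) yields

$$Af_a=c_a(f_a-d_au)+O^*(\delta^{1/4}).\tag{A.4}$$

Put $x_a=\operatorname{Re}d_a$. Because $A$ is real, $Ag_a=\operatorname{Re}f_a-x_au+O^*(\delta^{1/4})$. The vectors $\operatorname{Re}f_a$, $a\le N$, are orthogonal to each other and to $u$, and have squared length $1/2$. Hence

$$\operatorname{tr}AEA'=|\mathcal E|+\mathrm{cut}(x)+O^*(\delta^{1/4}),\qquad \mathrm{cut}(x):=\sum_{\{a,b\}\in\mathcal E}(x_a-x_b)^2.\tag{A.5}$$

For any unimodular $t_1,\dots,t_N$ there is a real orthogonal matrix $O$ with $Ou=u$ and $Of_a=t_af_a$ for $a\le N$. It commutes with $\Omega$. So replacing $A$ by $O'AO\in\mathcal A$ changes only the last term of (A.2), and it replaces $d_a$ by $t_ad_a$ in (A.4).

Choose $t_ad_a=\pm1$ according to a maximum cut, of size $\mu$ say. The near optimality of $A$ and (A.5) give $\mathrm{cut}(x)\ge4\mu-O^*(\delta^{1/4})$.

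Finally, $x_a=-u'Ag_a+O^*(\delta^{1/4})$. Compute these numbers and clip them to $[-1,1]$. The function $\mathrm{cut}$ is convex in each coordinate, so the coordinates can be moved one at a time to $\pm1$ without decreasing it. For large $\gamma$ the resulting cut has size greater than $\mu-1$. $\square$

**Proof of Theorem 1.** Take $r=0$ first, and write $\nu=1/\delta$.

*Step 1: the data.* For a series $w_t$ starting at zero, put $\nabla w_t=w_t-w_{t-1}$ and

$$S_0=\sum w_{t-1}w_{t-1}',\qquad S_1=\sum\nabla w_t\,w_{t-1}',\qquad S_2=\sum\nabla w_t\nabla w_t'.$$

We aim for

$$S_0=\nu^8P/4,\qquad S_1=\nu^2X/2,\qquad S_2=I.\tag{A.6}$$

The series ends with the ramp $ju/(4\nu)$, $j=0,\dots,4\nu^2$. This contributes $uu'/4$ to $S_2$, $\frac12(\nu^2-\frac14)uu'$ to $S_1$, and at most $4\nu^4uu'$ to $S_0$. What remains to be supplied is

$$S_2^-=I-uu'/4,\qquad S_1^-=-S_2^-/2+\nu\Omega/2,\qquad \nu^8I/16\preceq S_0^-\preceq\nu^8I.$$

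Set $\Theta=I+S_1^-(S_0^-)^{-1}$. Then

$$\Xi:=S_0^--\Theta S_0^-\Theta'=S_2^--S_1^-(S_0^-)^{-1}(S_1^-)'\succeq I/2.$$

For each column $\xi$ of $\Xi^{1/2}$ form the sequence $0,\xi,\Theta\xi,\Theta^2\xi,\dots$. Together these $m$ sequences contribute exactly $S_0^-$, $S_1^-$ and $S_2^-$. They decay geometrically, because $\Theta S_0^-\Theta'\preceq(1-\nu^{-8}/2)S_0^-$.

Truncate each sequence after $\nu^9$ terms, join them with zeros in between, append the ramp, and round all entries to $O(\log\nu)$ bits. The Gram matrix of $(\nabla w_t,w_{t-1})$ prescribed by (A.6) is at least $I/2$, and we can match it to any fixed power of $\delta$. Consequently, if $R(\Upsilon)$ is the matrix of residual sums of squares and products, then $R(\Upsilon)$ lies between $1-\delta^9$ and $1+\delta^9$ times its ideal value, for all $\Upsilon$ simultaneously.

*Step 2: the determinant.* Write $\Upsilon=I+2\delta^6A$. The ideal value is

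$$I+\delta^4(APA'-AX'-XA')=\hat R+\delta^4(A-XP^{-1})P(A-XP^{-1})',$$

where $\hat R=I-\delta^4XP^{-1}X'$. Let $D(A)=F(A)+\operatorname{tr}XP^{-1}X'\ge0$. For $H\succeq0$ we have $\log(1+\operatorname{tr}H)\le\log\det(I+H)\le\operatorname{tr}H$. Therefore

$$\log(1+\delta^4D)-\delta^8\le\log\det R(\Upsilon)-\log\det\hat R\le\delta^4\{1+O(\delta^4)\}D+\delta^8.$$

Let $\mathcal A$ be the set of $A$ for which $\Upsilon$ has spectral radius at most one. It satisfies the assumptions of Lemma A.2, and $\inf_{\mathcal A}D\le D(0)=O(1)$. Let $\Upsilon^\circ$ minimize $\det R$ over this set. It follows that any stable $\Upsilon$ with

$$\log\det R(\Upsilon)\le\log\det R(\Upsilon^\circ)+\delta^8\tag{A.7}$$

has $F(A)\le\inf_{\mathcal A}F+O(\delta^4)$, and so yields a maximum cut. The same bounds give $\|\Upsilon^\circ\|_{op}\le2$ and $R(\Upsilon^\circ)=I+O(\delta^4)$.

*Step 3: the likelihoods.* Prepend zeros until the length $T$ is a sufficiently large even power of $\nu$, depending on $\kappa$. This does not change $R$. Let $W_t=\sqrt T\,w_t$.

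The profile of $\ell_C$ is $-\frac{T-1}2\log\det R(\Upsilon)$ plus a constant, and $\Upsilon^\circ$ is a limit of stable matrices. So an error of $T^{1-\kappa}$ in $\ell_C$ implies (A.7).

For $\ell_E$, use $W_1=0$ and $\Gamma\succeq\Sigma$ to get

$$\ell_E(\Upsilon,\Sigma)\le-\tfrac T2\{\log\det R(\Upsilon)+m\}.\tag{A.8}$$

Take $\Upsilon^\dagger=(1-1/T)\Upsilon^\circ$ and $\Sigma^\dagger=R(\Upsilon^\dagger)$, and let $\ell^\dagger$ be the value of $\ell_E$ there. Then $I/2\preceq\Sigma^\dagger\preceq2I$ and $\log\det\Sigma^\dagger\le\log\det R(\Upsilon^\circ)+\nu^{O(1)}/T$.

On the circle, $|\det(I-\Upsilon^\dagger z)|\ge T^{-m}$, so $\|(I-\Upsilon^\dagger z)^{-1}\|_{op}\le(3T)^m$. The loss in (A.8) at this point is $\frac12\log(\det\Gamma/\det\Sigma^\dagger)$, which is therefore $O(m^2\log T)$. Hence every stable model with $\ell_E\ge\ell^\dagger-T^{1-\kappa}$ satisfies (A.7). This proves (a).

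*Step 4: the posterior.* Take $\kappa=1/2$, and let $Q^\dagger$ be the inverse spectrum of $(\Upsilon^\dagger,\Sigma^\dagger)$. Then $Q^\dagger(z)\succeq\frac12(3T)^{-2m}I$ and $\operatorname{tr}Q_0^\dagger=O(m)$. Let $\mathcal N$ consist of the $Q=Q^\dagger+H$ with $H\in\mathcal C$ and $\operatorname{tr}H_0\le(3T)^{-2m}/(4mT)$.

By (A.9) below, $Q^\dagger\preceq Q\preceq\{1+1/(mT)\}Q^\dagger$ on $\mathcal N$. The precision matrices of the stationary sample obey the same inequalities. The quadratic form in $\ell_E$ equals $mT$ at $Q^\dagger$, so $\ell_E\ge\ell^\dagger-1/2$ on $\mathcal N$.

Under (6), $\operatorname{tr}Q_0$ has a Gamma distribution with shape $d$. Translation by $Q^\dagger$ multiplies prior mass by $e^{-\operatorname{tr}Q_0^\dagger}$. Thus $-\log\pi(\mathcal N)=O(m^3\log T)$, and the posterior probability of $\{\ell_E<\ell^\dagger-\sqrt T\}$ is at most $e^{1/2-\sqrt T}/\pi(\mathcal N)<1/6$. A sampler as in (b) would produce a maximum cut with probability at least $1/3$. The size of a cut can be checked, so NP = RP would follow.

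*The case $r>0$.* Append $r$ coordinates to $w_t$, each zero except for one unit entry. Place these entries at distinct times $t\ge2$ among the prepended zeros. The enlarged $\Upsilon$ is stable exactly when its upper left block is stable. The enlarged residual matrix is $\operatorname{diag}(0,I_r)$ plus a positive semidefinite matrix with upper left block $R$. Its determinant is therefore at least $\det R$, with equality when the new rows of $\Upsilon$ vanish. Steps 3 and 4 apply with $\operatorname{diag}(\Upsilon^\dagger,0)$ and $\operatorname{diag}(\Sigma^\dagger,I_r)$. $\square$

**Proof of Proposition 1.** Write the polynomial as $1+a_1z+\dots+a_kz^k=\prod_i(1-z_iz)$, and take the series $(0,\dots,0,-\epsilon,0,1)$. The profile log likelihood is

$$-\tfrac T2\log R(a)-\tfrac12\log\det\Gamma_k(a),\qquad R(a)=\epsilon^2(1+a_1^2)+(1-\epsilon a_2)^2.$$

Here $\Gamma_k(a)$ is the covariance matrix of $k$ consecutive values at unit error variance. Its determinant $\prod_{i,j}(1-z_i\bar z_j)^{-1}$ is at least one and tends to infinity at the boundary of the stable region.

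On the hyperplane $a_1=0$ we have $2a_2=-\sum z_i^2\le k$, so $R\ge1-k\epsilon$. At the two stable polynomials $(1\pm3z/4)^k$,

$$R=1-\tfrac9{16}k(k-1)\epsilon+O(\epsilon^2),$$

which is smaller for small $\epsilon$. For large $T$ both polynomials exceed the supremum of the likelihood over the hyperplane. There is then an interior maximum on each side of it.

For general data $R$ is replaced by a polynomial in $a$ and the data. The stable region is bounded, so the strict inequalities persist under small perturbations. $\square$

**Proof of Proposition 2.** The matrix Fejér–Riesz theorem (Rosenblum, 1968) states that every $Q\in\mathcal C$ equals $\Psi^*\Psi$ for an $m\times m$ polynomial $\Psi$ of degree at most $k$. If $\det Q\not\equiv0$, then $\Psi$ can be chosen nonsingular in the open disc, and it is then unique up to a constant unitary left factor. Normalize $\Psi(0)\succ0$. By uniqueness $\Psi$ has real coefficients, and $\Sigma=\Psi(0)^{-2}$, $\Upsilon=\Psi(0)^{-1}\Psi$ is the only non-explosive solution of (3). It is stable exactly when $Q\succ0$ on the circle.

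Write $\Upsilon(z)=\sum_jA_jz^j$, with $A_0=I$. Then $Q_h=\sum_jA_j'\Sigma^{-1}A_{j+h}$. If $A_jv=0$ for all $j>h$, this gives $Q_hv=\Sigma^{-1}A_hv$. Descending induction on $h$ shows that the lag restrictions on $\Upsilon$ and on $Q$ are equivalent. Since $I\in\mathcal L$, the interior of $\mathcal C$ is as stated.

At a stable point the differential of (3) is $\Upsilon^*\{L^*\Sigma^{-1}+\Sigma^{-1}L+d(\Sigma^{-1})\}\Upsilon$, where $L=(d\Upsilon)\Upsilon^{-1}$ contains only positive powers of $z$. Comparing Fourier coefficients shows that it is injective. Both spaces have dimension $d$, so the map is a diffeomorphism. $\square$

The factorization and the Cauchy–Schwarz inequality also give

$$\operatorname{tr}Q(z)=\|\Psi(z)\|^2\le(k+1)\operatorname{tr}Q_0,\qquad Q\in\mathcal C.\tag{A.9}$$

For a series $w$ extended by zeros, define $S(Q;w)=\sum_{s,t}w_s'Q_{s-t}w_t$. By Parseval's identity and (A.9),

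$$0\le S(Q;W)\le(k+1)\,\sigma\operatorname{tr}Q_0,\qquad Q\in\mathcal C.\tag{A.10}$$

**Proof of Theorem 2.** For $Q\in\mathcal C_+$ we have $S(Q;w)=\sum_{t\in\mathbb Z}\|\Sigma^{-1/2}\Upsilon(B)w_t\|^2$, so $K(Q)\succ0$. The terms with $k<t\le T$ form the exponent of the conditional likelihood. The other terms involve only the first $k$ or the last $k$ values. Hence the interior has conditional log density

$$-\tfrac12S(Q;w)-\psi(Q),\qquad \psi(Q)=\log\int e^{-S(Q;w)/2}\,dw_{k+1}\cdots dw_{T-k}.\tag{A.11}$$

Completing the square gives (4), and shows that $0\le e'K^{-1}e\le S(Q;W)$. This proves (a).

The function $S$ is linear in $Q$, so (A.11) is an exponential family. The second derivative of $\psi$ in direction $H$ is

$$\operatorname{Var}_Q\{S(H;w)/2\}\ge\tfrac12\operatorname{tr}\{(K(Q)^{-1}K(H))^2\}.\tag{A.12}$$

This is positive for $H\ne0$ because $n>k$. So $\ell_B$ is strictly concave.

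If $Q\in\mathcal C\setminus\mathcal C_+$, then $\det\Psi\equiv0$. Cramer's rule gives a nonzero polynomial vector of degree at most $(m-1)k<n$ that is annihilated by $\Psi$, so $K(Q)$ is singular. Thus $f\to-\infty$ at such points.

Put $\tau=\operatorname{tr}Q_0$. The arithmetic–geometric mean inequality gives

$$f(Q)\le\tfrac{nm}2\log(\tau/m)-\lambda\tau,\tag{A.13}$$

and $\|Q\|\le(k+1)\tau$ by (A.9). Hence $f$ attains its maximum in $\mathcal C_+$, and $e^f$ is integrable. The boundary of a convex set has measure zero, which gives the last assertion. $\square$

**Proof of Theorem 3.** We use the following consequence of Lovász and Vempala (2006, 2007). Suppose that a convex set in $\mathbb R^d$ contains a given ball of radius $\varrho$ and lies in a concentric ball of radius $\varrho_1$. Suppose that $f$ is concave on the set and within $L$ of its supremum on the inner ball. Then $\epsilon$-maximization of $f$, and sampling from $e^f$ to total variation error $\epsilon$, need a number of evaluations, membership tests and arithmetic operations that is polynomial in $d$, $L$, $\log(\varrho_1/\varrho)$ and $1/\epsilon$.

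Rescale the data so that $\lambda=1$. By (A.13), $f\le\frac{nm}2\log n-\tau/2$. Put $c=1/(\sigma+m)$ and $\varrho=c/(2\sqrt{2k+1})$. On the ball of radius $\varrho$ about $cI$ we have $cI/2\preceq Q(z)\preceq3cI/2$, and therefore $f\ge\frac{nm}2\log(c/2)-\frac32$. So we may take $L=\frac{nm}2\log(2n/c)+\frac32$.

The mode has $\tau\le2L$. The set $\{Q\in\mathcal C:\tau\le1\}$ lies in a ball of radius $k+1$. By homogeneity, the posterior mass of $\{\tau>\tau_1\}$ is at most

$$e^L\Big(\frac{k+1}{\varrho}\Big)^d\,d\int_{\tau_1}^\infty t^{d-1}e^{-t/2}\,dt.$$

This is below $\epsilon/2$ for some $\tau_1>2L$ of polynomial size. Apply the cited result to the part of the interior of $\mathcal C$ where $\tau<\tau_1$.

Evaluating (4) is linear algebra. A point $Q$ is interior exactly when $Q(1)\succ0$ and $\det Q(e^{i\omega})$ has no zero. This determinant is a polynomial in $\cos\omega$ of degree at most $mk$, so a Sturm sequence decides membership in polynomially many operations. $\square$

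**Proof of Theorem 4.** Condition on the end values. The mixture

$$\mathcal M=\int e^{\ell_B(Q)-\ell_B(Q^0)}\,\pi(dQ)$$

has expectation one, so $\mathcal M\le1/\alpha$ with probability at least $1-\alpha$.

For $H\in\mathcal C$, (A.11) gives $\psi(\hat Q+H)\le\psi(\hat Q)$. With (A.10) this yields

$$f(\hat Q+H)\ge f(\hat Q)-\{\lambda+(k+1)\sigma/2\}\operatorname{tr}H_0.$$

Now $\hat Q+\mathcal C\subset\mathcal C$, and $\int_{\mathcal C}e^{-t\operatorname{tr}H_0}dH$ is proportional to $t^{-d}$. Hence

$$\mathcal M\ge e^{f(\hat Q)-\ell_B(Q^0)}\Big(1+\frac{(k+1)\sigma}{2\lambda}\Big)^{-d},$$

and so $f(\hat Q)-f(Q^0)\le b_T$.

In the exponential family (A.11),

$$\mathrm{KL}(P_{\hat Q}\|P_{Q^0})=f(\hat Q)-f(Q^0)+\nabla f(\hat Q)\cdot(Q^0-\hat Q).$$

The last term is nonpositive because $\hat Q$ maximizes $f$ over a convex set containing $Q^0$. This proves (7).

Put $H=\hat Q-Q^0$. Then $\|K(H)\|^2\ge(T-3k)\|H\|^2$. On the segment from $Q^0$ to $\hat Q$ we have $\|K(Q)\|_{op}\le\Lambda+\sqrt{2k+1}\,\|H\|$. Taylor's formula and (A.12) give

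$$b_T\ge\frac{(T-3k)\|H\|^2}{4(\Lambda+\sqrt{2k+1}\,\|H\|)^2}.$$

Solving for $\|H\|$ gives (8). $\square$

**Proof of Theorem 5.** Let $Q^0$ be the limiting model, and work on a small closed ball about it in the interior of $\mathcal C$. By Proposition 2, $(\Upsilon,\Sigma)$ is a smooth function of $Q$ there.

Let $\ell_C$ now be the log likelihood given the first $k$ values. Up to a constant, $\ell_B=\ell_C-g_T$, where $g_T$ is the log density of the last $k$ values given the first $k$. This density is Gaussian. Its mean map and covariance matrix converge, with all derivatives and uniformly on the ball, to zero and to the stationary covariance matrix. The first two derivatives of $g_T$ are therefore $O_p(1)$ uniformly on the ball.

The function $\ell_C/T$ is affine in the sample moments, with smooth coefficients. Thus $\tilde Q\to Q^0$ in probability and $\nabla\ell_C(\tilde Q)=0$ with probability tending to one. Also $-\nabla^2\ell_C/T$ converges uniformly to a continuous limit that equals $\mathcal I\succ0$ at $Q^0$. It follows that $\nabla f(\tilde Q)=O_p(1)$, and that $-\nabla^2f/T$ has the same limit. So $f$ has a critical point within $O_p(1/T)$ of $\tilde Q$. By concavity this point is $\hat Q$.

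Moreover,

$$f(\tilde Q+h/\sqrt T)-f(\tilde Q)\to-\tfrac12h'\mathcal Ih$$

in probability, uniformly on compact sets. By concavity, with probability tending to one the left side is at most $-c\|h\|$ for all $\|h\|\ge1$, for a fixed $c>0$. Dominated convergence gives the limit in total variation.

In the co-integrated case, the orthonormal bases can be chosen so that $(\hat\beta,\hat\beta_\perp)-(\beta,\beta_\perp)=O_p(1/T)$ (Johansen, 1995, Chapter 13). Also $\max_t\|Y_t\|=O_p(\sqrt T)$. The estimated and true filtered series therefore differ by $O_p(T^{-1/2})$ uniformly in $t$. The true filtered series is a stable VAR, so both assumptions hold. $\square$
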